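\documentclass[12pt]{article}
\usepackage{fullpage,times,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\dL}{\ensuremath{\mathsf{d}\mathcal{L}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Int}{\mathcal{I}}
\newcommand{\Ops}{\mathcal{O}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\Flow}{\mathrm{Flow}}
\newcommand{\with}{\mathbin{\&}}

\title{When Are Generic Smooth Flows Tame?\\
O-Minimality and Stability for Differential Dynamic Logic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies the flows of differential equations in \emph{differential dynamic logic} (\dL) when its function symbols denote smooth functions that are generic in the sense of Baire category.
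Restricted to compact sets of times and states, all these flows are definable in one o-minimal structure.
For unbounded time there is a dichotomy: the flow of a generic vector field within a finite union of compact rational boxes is o-minimal exactly when all half-trajectories in that set converge and all equilibria in it have real eigenvalues.
In both tame cases, every loop-free sentence with bounded quantifiers and bounded evolution domains keeps its truth value under all small perturbations of a generic interpretation, whatever its equations and quantifier alternations.
A \emph{generic converse to uniform substitution} follows.
If all polynomial instances of a bounded sentence are valid, then it holds for generic smooth functions.
The same is true of safety properties of hybrid programs with loops, unbounded time, and quantifier-free conditions.
Function symbols are the only uninterpreted symbols considered.
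\end{abstract}

\section{Introduction}

Platzer's uniform substitution calculus \cite{P15} made uninterpreted function symbols part of \emph{differential dynamic logic} (\dL).
A formula about $x'=f(x)$ is valid if it holds for all smooth $f$, and uniform substitution then yields each of its polynomial instances.
The two sides of this inference are very different.
Over bounded time and space, polynomial dynamics is \emph{tame}: its reachable sets lie in an o-minimal structure \cite{vdD86}, so they have finitely many components, and a trajectory crosses a guard only boundedly often.
Finiteness properties of this kind underlie finite bisimulations \cite{LPS} and complete invariance reasoning \cite{PT}.
Smooth dynamics has none of them, since every closed set is the zero set of a smooth function.
Yet a friction law or a drag coefficient is rarely known to be anything more than smooth.
What, then, does reasoning about polynomial systems say about smooth ones?

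This paper shows that the two agree generically on a large class of properties.
Here \emph{generic} means outside a meager set in the $C^\infty$ topology.
Generic functions are nowhere analytic.
Nevertheless, for a generic interpretation, the flows of \emph{all} differential equations of \dL, restricted to compact sets of times and states, generate an o-minimal structure (Theorem~\ref{thm:bounded}).
Their right-hand sides may nest and share function symbols freely.

The modalities of \dL\ place no bound on time, and then tameness can fail, as it does for a spiral.
For an uninterpreted equation $x'=f(x)$ on a finite union of compact rational boxes, only the evident obstructions occur generically.
The flow for all time is o-minimal if and only if all half-trajectories in the set converge and all equilibria in it have real eigenvalues (Theorem~\ref{thm:dichotomy}).

Tameness, in turn, forces stability.
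In both tame cases, a loop-free sentence with bounded quantifiers and domains has constant truth value on a full neighborhood of a generic interpretation (Theorem~\ref{thm:stable}).
That neighborhood contains polynomial interpretations.
Uniform substitution can therefore be reversed generically, for bounded sentences and for safety properties with loops and unbounded time (Corollary~\ref{cor:converse}).

The closest earlier results are those of Grigoriev \cite{Gri} and Le~Gal \cite{LeGal}, who proved that generic restricted smooth functions generate o-minimal structures.
Grigoriev names generic control systems as his motivation, but the functions adjoined in these theorems do not include flows.
Their genericity conditions concern jets at finitely many points, whereas a flow depends on its vector field along whole trajectories.
The present proof replaces those conditions by a category argument for arbitrary operators that preserve analyticity (Section~\ref{sec:bounded}).
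Like Le~Gal's, it ends with the theorem of Rolin, Speissegger, and Wilkie \cite{RSW}.
For unbounded time, o-minimality is known for linear systems with real eigenvalues \cite{LPS}, for analytic gradient flows whose eigenvalues permit Siegel linearization \cite{Nic}, and for transition maps at nonresonant analytic saddles in the plane \cite{KRS}.
Section~\ref{sec:unbounded} follows Nicolaescu \cite{Nic} in passing equilibria through linearizing charts.
The new difficulty is to find \emph{tame} charts for a field that is merely smooth.
Finally, approximate and robust approaches \cite{GAC,PQ,AP} obtain algorithms or proof calculi by relaxing comparisons or restricting their form.
No algorithm is claimed here, but all comparisons remain exact and only the interpretation is perturbed.

\section{Differential Dynamic Logic with Smooth Interpretations}

\subsection{Syntax}

Terms, formulas, and hybrid programs are those of differential-form \dL\ \cite{P15} over a finite set of function symbols, with rational number literals.
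Predicate symbols, quantifier symbols, and program constants are excluded throughout.
Differential equations $x'=\theta\with\psi$ may be systems, and their right-hand sides contain no differentials or differential symbols.
Tests and evolution domain constraints may be \dL\ formulas.

A \emph{field symbol} is a list $f=(f_1,\dots,f_n)$ of distinct $n$-ary function symbols.
Some pairwise disjoint field symbols are fixed once and for all.
Their components may also occur in arbitrary terms.
A \emph{region} is a finite union of bounded open boxes with rational corners.

\begin{definition}[Confined formula]
A formula is \emph{confined} if it contains no repetition $\alpha^*$, its quantifiers are restricted to bounded rational intervals, and each of its differential equations has the form
\[
x'=\theta\with(x\in D\land\psi)
\]
for a region $D$ and is of one of two kinds:
\begin{enumerate}
\item \emph{clocked}: one of the components of $\theta$ is the constant $1$; or
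\item \emph{unclocked}: $\theta$ is $f(x)$ for a field symbol $f$.
\end{enumerate}
A confined formula is \emph{bounded} if all its differential equations are clocked.
\end{definition}

A clocked equation runs for a bounded time, since $D$ bounds its clock.
An unclocked one may run for arbitrarily long.
Quantifier-free formulas without modalities are bounded.
A \emph{sentence} is a formula without free variables.

\subsection{Semantics}

An interpretation $I$ assigns a smooth function $\R^k\to\R$ to each $k$-ary function symbol.
The interpretations form a Polish space $\Int$ under locally uniform convergence of all derivatives.
Those consisting of polynomials with rational coefficients are dense.
A set is \emph{residual} if it contains a countable intersection of dense open sets.
A statement holds for \emph{generic} $I$ if it holds on a residual subset of $\Int$.
Countably many such statements hold simultaneously for generic $I$.
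A state $\nu$ is identified with the vector of values of the finitely many variables and differential symbols under consideration.

\begin{definition}[Calm]
A vector field $f$ is \emph{calm} on a compact set $K$ if every forward or backward half-trajectory contained in $K$ converges to a point, and $Df$ has only real eigenvalues at every equilibrium in $K$.
An interpretation $I$ is \emph{calm for} a confined formula $\phi$ if, for each unclocked equation of $\phi$, the field $I(f)$ is calm on the closure of its region.
\end{definition}

Every interpretation is calm for every bounded formula.
The gradient field of a Morse function is a typical calm field.

Confined formulas translate to first-order formulas over continuous functions.
Let $x_\nu(t)$ be the solution of a differential equation with region $D\subseteq\R^n$ from state $\nu$.
For $t\geq0$ put
\[
m(I,\nu,t)=\min_{0\leq s\leq t}\operatorname{dist}\big(x_\nu(s),\R^n\setminus D\big),
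\qquad
\tilde x(I,\nu,t)=m(I,\nu,t)\,x_\nu(t)
\]
if the solution exists and stays in $D$ on $[0,t]$.
Otherwise both are $0$.
The \emph{basic functions} of $\phi$ are the values of its terms, together with $m$ and the components of $\tilde x$ for each of its differential equations.
The basic functions \emph{of level $M\in\N$} first retract each coordinate of $\nu$ onto $[-M,M]$.
They also retract $t$ onto $[0,M]$ for clocked equations and onto $[0,\infty)$ for unclocked ones.

\begin{lemma}[Translation lemma]\label{lem:translate}
The basic functions of a confined formula $\phi$ are jointly continuous in $I$ and their real arguments.
There is a first-order formula $\phi^\flat$ over the real field and these functions with the following property.
For each $I_0\in\Int$ and each compact set $B$ of states, there are $M$ and a neighborhood $V$ of $I_0$ such that, for all $I\in V$, the formula $\phi$ is equivalent on $B$ to $\phi^\flat$ read at level $M$.
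\end{lemma}
\begin{proof}
Values of terms are built by composition from polynomials and derivatives of the $I(f)$, so they are continuous.
Where $m>0$, continuity of $m$ and $\tilde x$ is continuous dependence of solutions.
Where $m=0$, the solution starts outside $D$ or reaches $\partial D$ by time $t$, because $D$ is bounded.
Nearby solutions then come close to $\R^n\setminus D$, so $m$ and $\tilde x$ are small.

Assignments, tests, choices, and sequential compositions translate by their semantics.
The formula $\langle x'=\theta\with(x\in D\land\psi)\rangle\chi$ says that there is a $t\geq0$ with $m(I,\nu,t)>0$ such that $\psi$ holds at $\nu_s$ for all $s\in[0,t]$ and $\chi$ holds at $\nu_t$.
Here $\nu_s$ results from $\nu$ by setting $x$ to the value of $\tilde x/m$ at time $s$, and then $x'$ to $\theta$.
This is first-order, and boxes are dual.

By induction on $\phi$, the states at which subformulas have to be evaluated lie in one compact set for all $\nu\in B$ and all $I$ near $I_0$, because quantifiers and regions are bounded and terms are continuous.
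For clocked equations, $m=0$ beyond a fixed time.
Hence the retractions do not affect the truth value when $M$ is large.
\end{proof}

\subsection{Tame Structures}

An expansion of the real field is \emph{o-minimal} if each definable subset of $\R$ is a finite union of points and intervals.
Definability always allows real parameters.
Monotonicity, cell decomposition, and uniform finiteness hold in such structures \cite{vdD98}.
The structure is \emph{polynomially bounded} if each definable function $\R\to\R$ is eventually bounded by a power, and \emph{exponentially bounded} if each is eventually bounded by an iterate $\exp_N$ of $\exp$.
A smooth function is \emph{flat} at a point if its Taylor series there is zero.

\begin{fact}[Rolin, Speissegger, Wilkie {\cite[\S\S3--5]{RSW}}]\label{fact:rsw}
Let $\mathcal C$ be a class of smooth functions on open subsets of the spaces $\R^n$, membership in which is a local property.
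Suppose that $\mathcal C$ contains the real polynomials and is closed under composition, partial derivatives, implicit functions, and division by a coordinate whenever the quotient is smooth.
Suppose also that a function in $\mathcal C$ vanishes near each point where it is flat.
Then the real field expanded by the restrictions of the functions in $\mathcal C$ to compact boxes in their domains is o-minimal and polynomially bounded.
\end{fact}

\begin{fact}[\cite{Spe,LMS}]\label{fact:exp}
Adjoining $\exp$ to a polynomially bounded o-minimal expansion of the real field gives an exponentially bounded o-minimal structure.
\end{fact}

\section{Tameness for Bounded Time}\label{sec:bounded}

Only two properties of flows matter in this section.
They depend continuously on the interpretation, and they are analytic for a dense set of interpretations.
Section~\ref{sec:unbounded} needs the argument for a space other than $\Int$, so let $E$ be any Polish space with a distinguished dense subset $E_a$.

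\begin{definition}[Operator]
An \emph{operator} of arity $n\geq0$ is a real function $\Phi$ on an open set $\Omega\subseteq E\times\R^n$ such that all its partial derivatives in the real arguments, of every order $\geq0$, exist and are continuous on $\Omega$, and $\Phi_e=\Phi(e,\cdot)$ is real analytic on its domain $\Omega_e$ for each $e\in E_a$.
\end{definition}

For $E=\Int$ and $E_a$ the analytic interpretations, the value of each term is an operator.
So is each component of the flow $(I,\nu,t)\mapsto x_\nu(t)$ of each differential equation, on the open set where the solution exists.
Continuity of its derivatives is continuous dependence for the variational equations.

\subsection{Generic Quasianalyticity}

Polynomials with rational coefficients are operators, and the following constructions produce operators from operators:
\begin{enumerate}
\item composition and addition of dummy arguments, on the natural domain;
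\item partial differentiation;
\item the integral $x\mapsto\int_0^1\Phi_e(x,s)\,ds$, defined where $\{x\}\times[0,1]\subseteq\Omega_e$;
\item for rationals $a<b$, the zero of $\Phi_e(x,\cdot)$ in $(a,b)$, defined where $\{x\}\times[a,b]\subseteq\Omega_e$, the last partial derivative is positive on this segment, and $\Phi_e(x,a)<0<\Phi_e(x,b)$.
\end{enumerate}
The domains in 3 and 4 are open since the segments are compact.
Every countable set of operators thus lies in a countable set $\Ops$ that contains the rational polynomials and is closed under these constructions.
Fix such an $\Ops$.

\begin{lemma}[Flatness lemma]\label{lem:flat}
For all $e$ in a residual subset of $E$ and all $\Phi\in\Ops$, the function $\Phi_e$ vanishes near each point where it is flat.
\end{lemma}
\begin{proof}
Fix $\Phi\in\Ops$ and a compact rational box $B$.
Let $U$ be the open set of all $e$ such that $B\subseteq\Omega_e$ and $\Phi_e$ is not identically zero on $B$.
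Let $Z$ be the set of all $e\in U$ such that $\Phi_e$ is flat at some point of $B$.
Then $Z$ is closed in $U$, because $B$ is compact and all derivatives are jointly continuous.
By the identity theorem, $Z$ misses the dense set $E_a$.
So $Z$ is nowhere dense.
Every $e$ outside these countably many sets $Z$ has the required property.
\end{proof}

Fact~\ref{fact:rsw} requires real constants, so flatness in only \emph{some} of the variables has to be controlled as well.
The preceding proof does not extend to this.
There are uncountably many values for the other variables, and an analytic function can vanish identically for some of them without doing so for others.
The next lemma avoids the problem by a minimal-dimension argument of the kind used by Jones and Wilkie \cite{JW}.

\begin{lemma}[Parameter lemma]\label{lem:param}
Let $e$ be as in Lemma~\ref{lem:flat} and $\Phi\in\Ops$.
If $x\mapsto\Phi_e(x,\lambda_0)$ is flat at $x_0$, then it vanishes near $x_0$.
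\end{lemma}
\begin{proof}
Write $(x_0,\lambda_0)=\Gamma_e(y_0)$ for a tuple $\Gamma$ of operators in $\Ops$ of arity $d$ and a point $y_0\in\R^d$, with $d\geq0$ minimal.
The identity map shows that such representations exist.

Every $\Psi\in\Ops$ of arity $d$ with $\Psi_e(y_0)=0$ is flat at $y_0$.
Otherwise some derivative of $\Psi_e$ vanishes at $y_0$ and has nonzero gradient there.
Up to a sign and a permutation of arguments, construction 4 applies to this derivative.
It expresses one coordinate of $y_0$ as the value of an operator at the other $d-1$ coordinates.
Substituting it into $\Gamma$ contradicts the minimality of $d$.

Now consider the operator given by $\Theta_e(u,y)=\Phi_e\big(\Gamma_e(y)+(u,0)\big)$.
For each multi-index $\beta$, the function $y\mapsto\partial_u^\beta\Theta_e(0,y)$ comes from $\Ops$ and vanishes at $y_0$ by assumption.
It is therefore flat at $y_0$.
Thus $\Theta_e$ is flat at $(0,y_0)$ in all its variables, and vanishes near that point by Lemma~\ref{lem:flat}.
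Setting $y=y_0$ gives $\Phi_e(x_0+u,\lambda_0)=0$ for small $u$.
\end{proof}

\subsection{O-Minimality}

\begin{theorem}[Tameness of operators]\label{thm:operators}
Given countably many operators $\Phi$, the following holds for all $e$ in a residual subset of $E$.
The real field expanded by the restrictions of all $\Phi_e$ to compact boxes in their domains is o-minimal and polynomially bounded.
\end{theorem}
\begin{proof}
Choose $\Ops$ containing the given operators and $e$ as in Lemma~\ref{lem:flat}.
Let $\mathcal C$ consist of the functions that locally have the form $x\mapsto\Phi_e(x,\lambda)$ with $\Phi\in\Ops$ and a real vector $\lambda$.
It contains the real polynomials.
Constructions 1, 2, and 4 give closure under composition, derivatives, and implicit functions.
If $g\in\mathcal C$ and $g(x,y)/y$ is smooth, then the quotient equals $\int_0^1(\partial_yg)(x,sy)\,ds$ near $y=0$, so construction 3 applies.
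Away from $y=0$, the reciprocal $1/y$ is an implicit function.
Lemma~\ref{lem:param} is the remaining hypothesis of Fact~\ref{fact:rsw}.
\end{proof}

Let $\mathcal R_I$ be the real field expanded by the values of all terms and the flows of all differential equations in $I$, each restricted to the compact boxes in its domain.

\begin{theorem}[Tameness for bounded time]\label{thm:bounded}
For generic $I$, the structure $\mathcal R_I$ is o-minimal and polynomially bounded.
It defines the basic functions of every level of every bounded formula $\phi$, and the set of states in any compact box at which $\phi$ is true.
\end{theorem}
\begin{proof}
The first claim is Theorem~\ref{thm:operators} for $E=\Int$.
Consider a differential equation, a region $D$, a compact box $B$ of states, and $T\geq0$.
Let $S$ be the set of $(\nu,t)\in B\times[0,T]$ whose solution stays in $\overline D$ on $[0,t]$.
By continuous dependence, $S$ is a compact subset of the domain of the flow.
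So $S$ lies in a finite union $U$ of compact boxes in that domain, on which the flow is definable.
A point $(\nu,t)\in B\times[0,T]$ is in $S$ iff $(\nu,s)\in U$ and $x_\nu(s)\in\overline D$ for all $s\in[0,t]$.
Hence $S$ and the flow on $S$ are definable, and so are $m$ and $\tilde x$ on $B\times[0,T]$.
Lemma~\ref{lem:translate} gives the last claim.
\end{proof}

\section{Tameness for Unbounded Time}\label{sec:unbounded}

A long trajectory of a generic calm field spends all but a bounded time near equilibria, where a linearizing chart would describe it by exponentials.
But smooth linearizations of saddles are far from unique, and they can cease to exist at resonances, which are dense.
They are not operators on $\Int$.
The remedy is to apply Theorem~\ref{thm:operators} to the space of interpretations \emph{together with} a choice of linearizations, and then to project.

Write $B(r)$ for the closed ball of radius $r$ about $0$, and $G^*f=(DG)^{-1}(f\circ G)$ for the pullback of a vector field.
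A diagonal matrix $\Lambda$ with entries $\lambda_j$ also denotes the field $y\mapsto\Lambda y$.
It is \emph{nonresonant} if $\langle\beta,\lambda\rangle\neq\lambda_j$ for all $j$ and all $\beta\in\N^n$ with $|\beta|\geq2$.
It is \emph{Diophantine} if these differences have modulus at least $\gamma|\beta|^{-\tau}$ for some $\gamma,\tau>0$.
Almost every diagonal matrix is Diophantine.

\subsection{Linearization Lemmas}

The analytic input is Siegel's theorem in its perturbative form.

\begin{fact}[Siegel \cite{Sie}, see {\cite[Ch.~5]{Arn}}]\label{fact:siegel}
Let $\Lambda$ be real and Diophantine.
Let $R_j=O(|z|^2)$ be holomorphic fields with real coefficients that tend to $0$ uniformly on the polydisc of radius $3\rho$.
For large $j$ there are holomorphic maps $S_j$ with real coefficients, tending to $\id$ on the polydisc of radius $2\rho$, such that $S_j^*(\Lambda+R_j)=\Lambda$.
\end{fact}

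This form is what the proof by Newton iteration gives.
Solving $Du\cdot\Lambda z-\Lambda u=R$ termwise gives $\|u\|_{r-\sigma}\leq C\sigma^{-b}\|R\|_r$ for the supremum norms on polydiscs, with $b$ fixed.
Pulling back by $\id+u$ leaves the remainder $(1+Du)^{-1}(R\circ(\id+u)-R)$, of norm at most $C\sigma^{-b-1}\|R\|_r^2$ at radius $r-3\sigma$.
With $\sigma$ halved in each step and a total loss of radius below $\rho$, the iteration converges for all small $R$.

The smooth input is a version of Sternberg's theorem \cite{Ste} with estimates, proved by the path method \cite{IY}.
It is essential that $N$ and $\delta$ do not depend on $\varepsilon$.

\begin{lemma}[Smooth linearization]\label{lem:sternberg}
Let $\Lambda_0$ be real, diagonal, and invertible, and let $1<r\leq2$, $k\geq1$, and $\eta>0$.
There are $N>k$ and $\delta>0$ with the following property.
Let $\Lambda$ be real diagonal with $|\Lambda-\Lambda_0|\leq\delta$.
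Let $Y$ be a smooth field on $B(r)$ with $\|Y-\Lambda\|_{C^N}\leq\delta$ and $Y=\Lambda$ on $B(\varepsilon)$ for some $0<\varepsilon\leq1$.
Then there is a diffeomorphism $H$ of $\R^n$, equal to $\id$ on $B(\varepsilon/3)$ and outside $B(r)$, such that $\|H-\id\|_{C^k}<\eta$ and $H^*Y=\Lambda$ on $B(1)$.
\end{lemma}
\begin{proof}
Fix a cutoff function $\chi$ supported in $B(r)$ and equal to $1$ on a neighborhood of $B(1)$.
Put $R=\chi(Y-\Lambda)$ and $X_s=\Lambda+sR$ for $s\in[0,1]$.
Let $\varphi_t$ be the flow of $X_s$, which is complete.
Write $y=(v,u)$ for the contracting and expanding coordinates of $\Lambda_0$, and let $\mu$ be the least modulus of its eigenvalues.
Consider the cones
\[
Q_+=\{|u|\leq2|v|\},\qquad Q_-=\{|v|\leq2|u|\}.
\]
Since $|R(y)|\leq C\delta|y|$, the function $|u|^2-4|v|^2$ is nondecreasing along $X_s$ for small $\delta$.
So a trajectory that is in $Q_+$ at time $t\geq0$ was in $Q_+$ throughout $[0,t]$.
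On $Q_+$ one has $|y|\leq3|v|$ and hence $\frac{d}{dt}|v|^2\leq-\mu|v|^2$.
Together with the symmetric argument, this gives
\begin{equation}\label{eq:decay}
|\varphi_t(y)|\leq3e^{-\mu|t|/2}|y|
\qquad\text{whenever }\pm t\geq0\text{ and }\varphi_t(y)\in Q_\pm .
\end{equation}
A partition of unity that is homogeneous of degree $0$ splits $R=R_++R_-$ with $R_\pm$ supported in $Q_\pm$.
Both summands are smooth, since $R$ vanishes near $0$.
By Taylor's theorem, their derivatives of order at most $k$ are bounded by $C\delta|y|^{N-k}$.
Here and below, $C$ does not depend on $Y,\Lambda,\varepsilon,\delta$.
Define
\[
Z_s=\int_{-\infty}^0\varphi_t^*R_-\,dt-\int_0^\infty\varphi_t^*R_+\,dt .
\]
By \eqref{eq:decay}, the integrands vanish for large $|t|$, locally uniformly in $y$, and they vanish for all $t$ on $B(\varepsilon/3)$.
So $Z_s$ is smooth in $(s,y)$ and zero on $B(\varepsilon/3)$.
The identity $\frac{d}{dt}\varphi_t^*R_\pm=[X_s,\varphi_t^*R_\pm]$ gives $[X_s,Z_s]=R$.

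As long as $\|R\|_{C^{k+1}}\leq1$, the variational equations bound $(D\varphi_t)^{-1}$ and the derivatives of $\varphi_t$ of orders $1,\dots,k+1$ by exponentials in $|t|$ whose rates depend only on $k$ and $\Lambda_0$.
By \eqref{eq:decay}, the $C^k$ norms of the integrands on $B(3)$ are thus at most
\[
C\delta\,e^{(c-(N-k)\mu/2)|t|},
\]
with $c$ independent of $N$.
Choose $N$ to make the exponent negative.
Then $\|Z_s\|_{C^k(B(3))}\leq C\delta$.

For small $\delta$, the solution of $\partial_sH_s=Z_s\circ H_s$ with $H_0=\id$ exists on $B(2)$ for $s\in[0,1]$, and $\|H_1-\id\|_{C^k}\leq C\delta$.
Moreover $\partial_s(H_s^*X_s)=H_s^*([Z_s,X_s]+R)=0$, so $H_1^*X_1=\Lambda$.
For small $\delta$, the set $H_1(B(1))$ lies where $\chi=1$, and $H=\id+\chi(H_1-\id)$ is as required.
\end{proof}

\subsection{Tame Linearizations}

Fix $M\in\N$.
The construction is written for one field symbol $f$, and $f$ also denotes the field $I(f)$.
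With several field symbols, each receives its own linearization data, and each perturbation below is made for all of them separately.
This is possible because they are disjoint.

Let $O_\ell\subseteq\Int$ be the set of interpretations for which all equilibria of $f$ in $B(M)$ are interior, hyperbolic, and have simple eigenvalues, and exactly $\ell$ of them have only real eigenvalues.
Each $O_\ell$ is open.
Their union is dense, by Sard's theorem and local linear perturbations.
Fix $\ell$, and put $c_i=(10i,0,\dots,0)$ for $1\leq i\leq\ell$ and $\rho=1/(10\sqrt n)$.

\begin{definition}[Linearized interpretation]
The space $E$ consists of the triples $(I,G,\Lambda)$ of an $I\in O_\ell$, a smooth diffeomorphism $G$ of $\R^n$, and real diagonal matrices $\Lambda=(\Lambda_1,\dots,\Lambda_\ell)$ such that, for all $i$,
\[
G(c_i)\in B(M),\qquad (G^*f)(c_i+y)=\Lambda_iy\quad\text{for }|y|\leq1 .
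\]
Its subset $E_a$ consists of the triples for which $I$ is analytic and $G$ is analytic on the balls $|y-c_i|<\rho/3$.
The projection $E\to O_\ell$ is denoted by $\pi$.
\end{definition}

The diffeomorphisms of $\R^n$ form a Polish group under locally uniform convergence of all derivatives.
The defining conditions are closed, so $E$ is Polish.
The points $G(c_i)$ are exactly the equilibria in $B(M)$ with real eigenvalues, and each $\Lambda_i$ has distinct nonzero eigenvalues.

Call a triple \emph{prepared} if all $\Lambda_i$ are Diophantine and the equation for $G^*f$ holds for $|y|\leq r$, for some $1<r\leq2$.
Prepared triples are dense.
To see this, take a cutoff $\chi$ equal to $1$ on $B(2)$ and supported in $B(3)$.
Composing $G$ with $c_i+y\mapsto c_i+(1-a\chi(y))y$ for small $a>0$ enlarges the radius, since scaling preserves $\Lambda_i$.
Then change $f$ by adding $\chi(y)(\Lambda_i'-\Lambda_i)y$ to $G^*f$ at $c_i+y$, for a nearby Diophantine $\Lambda_i'$.

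In the next two proofs, local changes are made at all $c_i$ at once and are written in coordinates centered at $c_i$.
A neighborhood in $E$ constrains only finitely many derivatives.
So it suffices to make changes of coordinates supported in $B(2)$ that are close to $\id$ in $C^k$, for one $k\geq1$ that depends on the neighborhood.

\begin{lemma}[Analytic density]\label{lem:dense}
$E_a$ is dense in $E$.
\end{lemma}
\begin{proof}
Let $(I,G,\Lambda)$ be prepared with radius $r$.
After cutting $f$ off far away, assume that $X=G^*f$ has compact support.
The entire fields
\[
X_j(z)=(j/\pi)^{n/2}\int_{\R^n}X(w)\,e^{-j\sum_q(z_q-w_q)^2}\,dw
\]
converge to $X$ on $\R^n$ with all derivatives.
(In this formula $\pi$ is the number.)
They also converge to $\Lambda_i$ on the complex ball $|z|\leq1/3$.
Indeed, the transform fixes linear fields, and $X-\Lambda_i$ has linear growth and vanishes for $|w|\leq1$.
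For $|w|\geq1$,
\[
\operatorname{Re}\sum_q(z_q-w_q)^2\geq(|w|-\tfrac13)^2-\tfrac19\geq\tfrac13|w|^2 .
\]
Add polynomial fields of fixed degree, tending to $0$, so that $X_j(c_i)=0$ and $DX_j(c_i)=\Lambda_i$ for all $i$.

The complex ball contains the polydisc of radius $3\rho$, so Fact~\ref{fact:siegel} gives analytic linearizations $S_j\to\id$.
A fixed cutoff of $S_j-\id$ turns them into diffeomorphisms $T_j$ of $\R^n$ that agree with $S_j$ near $B(\rho)$, equal $\id$ outside $B(2\rho)$, and tend to $\id$ with all derivatives.
Then $T_j^*X_j$ equals $\Lambda_i$ on $B(\rho)$ and tends to $\Lambda_i$ on $B(r)$ with all derivatives.
For large $j$, Lemma~\ref{lem:sternberg} gives an $H_j$, as close to $\id$ in $C^k$ as desired, with $H_j=\id$ on $B(\rho/3)$ and $H_j^*T_j^*X_j=\Lambda_i$ on $B(1)$.

By Whitney's approximation theorem \cite{Whi} and the openness of diffeomorphisms in the strong topology \cite{Hir}, there are analytic diffeomorphisms $G_a$ arbitrarily close to $G$.
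Interpret $f$ by the analytic field $(G_a)_*X_j$ and the remaining symbols by nearby polynomials.
Together with $G_a\circ T_j\circ H_j$ and $\Lambda$, this is a point of $E_a$ as close to $(I,G,\Lambda)$ as desired.
\end{proof}

\begin{lemma}[Lifting lemma]\label{lem:lift}
The set $\pi(E)$ is dense in $O_\ell$.
For every nonempty open $W\subseteq E$, the closure of $\pi(W)$ has nonempty interior.
\end{lemma}
\begin{proof}
An arbitrarily small perturbation makes the $\ell$ equilibria nonresonant.
Sternberg's theorem \cite{Ste} then linearizes each of them smoothly.
After scaling and reflection, the charts are disjoint orientation-preserving embeddings of the unit balls about the $c_i$.
By the disc theorem \cite[Ch.~8]{Hir}, they extend to a diffeomorphism $G$ of $\R^n$.
(For $n=1$, number the equilibria from left to right.)
This proves the first claim.

For the second, take a prepared $(I,G,\Lambda)\in W$ with radius $r$.
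Choose $k$ and $\eta$ according to $W$, and then $N$ and $\delta$ by Lemma~\ref{lem:sternberg}.
Let $I'$ be any interpretation sufficiently close to $I$, with field $f'$, and put $X'=G^*f'$.
It suffices to reach $\pi(W)$ from $I'$ by arbitrarily small changes.
The first such change makes the equilibrium of $X'$ near $0$ nonresonant.

The matrix $\Lambda_i$ is nonresonant with simple eigenvalues.
So the equilibrium, an eigenbasis, and the Poincar\'e normalization up to order $N+1$ depend continuously on $X'$ near $G^*f$.
After a cutoff, they give a diffeomorphism $T_1$ supported in $B(1)$ and a real diagonal $\Lambda_i'$ with
\[
T_1^*X'=\Lambda_i'+O(|y|^{N+2}),
\]
where $T_1\to\id$ with all derivatives and $\Lambda_i'\to\Lambda_i$ as $I'\to I$.
Since $\Lambda_i'$ is nonresonant, $T_1^*X'$ has a formal linearization $\id+O(|y|^{N+2})$.
By Borel's lemma, this is the Taylor series of a smooth map $\id+b$.
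Let $\chi$ be a cutoff supported in $B(1)$ and equal to $1$ near $0$.
Then $T_2=\id+\chi(y/a)b$ has the same Taylor series, and $\|T_2-\id\|_{C^{N+1}}\to0$ as $a\to0$.
For $I'$ close to $I$ and $a$ small, $T=T_1\circ T_2$ is therefore close to $\id$ in $C^{N+1}$, and
\[
R=T^*X'-\Lambda_i'
\]
is flat at $0$ and has $C^N$ norm less than $\delta/2$ on $B(r)$.

Because $R$ is flat, $\chi(y/\varepsilon)R\to0$ with all derivatives as $\varepsilon\to0$.
Subtracting $T_*(\chi(y/\varepsilon)R)$ from $X'$ is thus a second arbitrarily small change of $I'$.
After it, $T^*X'$ equals $\Lambda_i'$ near $0$.
Lemma~\ref{lem:sternberg} now supplies $H$ with $(I',G\circ T\circ H,\Lambda')\in W$.
\end{proof}

The next lemma is a standard Banach--Mazur argument.

\begin{lemma}[Projection lemma]\label{lem:project}
Let $\pi:E\to O$ be a continuous map of Polish spaces with dense image, such that $\overline{\pi(W)}$ has nonempty interior for all nonempty open $W$.
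Then $\pi$ maps residual sets to residual sets.
\end{lemma}
\begin{proof}
Let $U_1,U_2,\dots$ be dense and open in $E$, and fix a complete metric on $E$.
A \emph{pair} $(V,W)$ consists of nonempty open sets $V\subseteq O$ and $W\subseteq E$ with $V\subseteq\overline{\pi(W)}$.
Stage $0$ has the pair $(O,E)$.
Below each pair $(V,W)$ of stage $j-1$, choose a maximal family of pairs $(V',W')$ with pairwise disjoint $V'\subseteq V$, with $\overline{W'}\subseteq W\cap U_j$, and with $\operatorname{diam}W'<1/j$.

The union of these $V'$ is dense in $V$.
Indeed, if $V''\subseteq V$ is nonempty and open, then $W\cap\pi^{-1}(V'')$ is nonempty and contains a suitable $W'$.
The interior of $\overline{\pi(W')}$ meets $V''$, and the intersection forms a pair with $W'$.
By maximality, $V''$ meets a member of the family.

So the sets $V$ of each stage have a dense open union.
A point $o$ in all these unions determines a branch of pairs $(V_j,W_j)$.
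The $W_j$ shrink to a point $e\in\bigcap_jU_j$.
Since $o\in\overline{\pi(W_j)}$ for all $j$, continuity gives $o=\pi(e)$.
\end{proof}

\begin{theorem}[Tame linearization]\label{thm:linear}
For generic $I$ and every $M\in\N$, there is a polynomially bounded o-minimal expansion $\mathcal R_{I,M}$ of $\mathcal R_I$ that defines a smooth linearizing chart at every equilibrium in $B(M)$ with real eigenvalues, for every field symbol.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:dense}, Theorem~\ref{thm:operators} applies to $E$ and $E_a$.
Take as operators all term values, all flows, and the components of $y\mapsto G(c_i+y)$ on $|y|<\rho/3$.
By Lemmas~\ref{lem:lift} and~\ref{lem:project}, the resulting residual subset of $E$ projects onto a residual subset of $O_\ell$.
Take the union over $\ell$ and the intersection over $M$.
\end{proof}

\subsection{The Dichotomy}

For generic $I$, every equilibrium of a field symbol is hyperbolic and has no rational coordinate.
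By the Kupka--Smale theorem \cite[Ch.~3]{PdM}, stable and unstable manifolds of equilibria also meet transversally.
That theorem is usually stated on compact manifolds.
It is needed here only along trajectories inside a fixed ball, where it follows from the case of the sphere by Lemma~\ref{lem:project}: restriction of smooth fields to a closed ball, from the sphere or from $\R^n$, is a continuous open surjection.
Transversality implies that the dimension of the unstable manifold strictly decreases along each nonconstant trajectory from an equilibrium to an equilibrium.

\begin{lemma}[Decomposition lemma]\label{lem:pieces}
Let $I$ be generic and $f$ calm on a compact set $K$.
Let $N_q$ be pairwise disjoint compact neighborhoods of the finitely many equilibria $q\in K$.
There is an $L$ such that every trajectory segment in $K$ is a concatenation of at most $L$ pieces, each of which has duration at most $1$ or lies in one $N_q$.
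\end{lemma}
\begin{proof}
Let $K'$ be the compact set $K\setminus\bigcup_q\operatorname{int}N_q$.
Cut a segment at the integer times, and call a piece \emph{free} if it meets $K'$.
Consecutive pieces that are not free lie in the same $N_q$ and can be merged.
So it suffices to bound the number of free pieces.

Suppose this number tends to infinity for segments $\gamma_j$.
Let $t_j$ be the first time at which $\gamma_j$ is in $K'$.
Along a subsequence, $\gamma_j(t_j)\to z\in K'$.
The forward trajectory of $z$ stays in $K$.
It therefore converges to an equilibrium $q$ and remains in $\operatorname{int}N_q$ from some time $T$ on.
Let $t_j'$ be the first time after $t_j+T$ at which $\gamma_j$ is in $K'$.
For large $j$ it exists, and $\gamma_j$ lies in $N_q$ on $[t_j+T,t_j']$.
Continuous dependence gives $t_j'-t_j\to\infty$.
Along a subsequence, $\gamma_j(t_j')\to z'\in K'$.
The backward trajectory of $z'$ lies in $N_q\cap K$ and so converges to $q$.

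The number of free pieces after $t_j'$ still tends to infinity, so the argument repeats with $t_j'$ and $z'$.
It gives an infinite sequence of equilibria, each joined to the next by a nonconstant trajectory.
Their unstable dimensions decrease strictly, which is impossible.
\end{proof}

For a vector field with flow $\varphi$, put
\[
\Flow_K=\{(x,t,y) : t\geq0,\ \varphi_s(x)\in K\text{ for all }s\in[0,t],\ y=\varphi_t(x)\}.
\]

\begin{theorem}[Dichotomy for unbounded time]\label{thm:dichotomy}
For generic $I$, every field symbol $f$, and every closure $K$ of a region, the following are equivalent:
\begin{enumerate}
\item $f$ is calm on $K$;
\item $\Flow_K$ is definable in $(\mathcal R_{I,M},\exp)$ whenever $K\subseteq B(M)$;
\item $\Flow_K$ is definable in some o-minimal expansion of the real field.
\end{enumerate}
If $I$ is generic and calm for a confined formula $\phi$, then one exponentially bounded o-minimal structure defines the basic functions of $\phi$ of every level, and the set of states in any compact box at which $\phi$ is true.
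\end{theorem}
\begin{proof}
$1\Rightarrow2$.
For each equilibrium $q\in K$, let $h_q$ be the chart from Theorem~\ref{thm:linear}, with matrix $\Lambda_q$.
Choose $a>0$ so small that the sets $N_q=h_q(B(a))$ are disjoint.
The triples $(x,t,y)$ of segments in $N_q\cap K$ are given by
\[
\exists w\,\Big(x=h_q(w)\land y=h_q(e^{t\Lambda_q}w)\land
\forall s\in[0,t]\,\big(|e^{s\Lambda_q}w|\leq a\land h_q(e^{s\Lambda_q}w)\in K\big)\Big),
\]
which is definable with $\exp$.
The triples of segments in $K$ of duration at most $1$ are definable in $\mathcal R_I$, by the proof of Theorem~\ref{thm:bounded}.
By Lemma~\ref{lem:pieces}, $\Flow_K$ is the union of the compositions of at most $L$ of these relations, with durations added.

$2\Rightarrow3$ is Fact~\ref{fact:exp}.

$3\Rightarrow1$.
A half-trajectory in $K$ is a bounded definable function of time, so it converges by the monotonicity theorem.
An equilibrium $q\in K$ has no rational coordinate, so it is interior to $K$.
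For each $t\geq0$, the relation $\Flow_K$ thus determines $\varphi_t$ near $q$, and $t\mapsto D\varphi_t(q)=e^{tDf(q)}$ is definable.
If $Df(q)$ had an eigenvalue $a+ib$ with $b\neq0$, then $e^{at}\cos bt$ would be a linear combination of the entries of this matrix.
Its zero set is infinite and discrete, contradicting o-minimality.

For the last claim, choose $M$ so that $B(M)$ contains the regions of the unclocked equations of $\phi$.
Their functions $m$ and $\tilde x$ are definable from the relations $\Flow_{\overline D}$.
Theorem~\ref{thm:bounded}, Fact~\ref{fact:exp}, and Lemma~\ref{lem:translate} give the rest.
\end{proof}

For example, let $I$ be generic, $f$ calm on $K$, and $\psi(x)$ a bounded formula.
By uniform finiteness, there is a single bound on the number of times that a trajectory in $K$ enters $\psi$, regardless of its initial state and duration.

\section{Stability and Uniform Substitution}

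\subsection{Stability}

The set of interpretations in which a sentence holds is usually neither open nor closed.
But a generic interpretation that lies in one of countably many given \emph{closed} sets lies in its interior.
Tameness provides suitable closed sets: a cell decomposition with quantitative bounds determines truth values and survives limits.

\begin{lemma}[Stability lemma]\label{lem:stable}
Let $\sigma$ be a first-order sentence over the real field and finitely many functions that are jointly continuous in $I\in\Int$ and their real arguments.
For generic $I$, if these functions at $I$ are definable in an exponentially bounded o-minimal structure, then $\sigma$ has constant truth value on a neighborhood of $I$.
\end{lemma}
\begin{proof}
Write $\sigma$ as $Q_1x_1\dots Q_nx_n\,\psi$, where $\psi$ is a Boolean combination of sign conditions on functions $g_1,\dots,g_p$ of $(I,x)$.
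These are compositions of the given functions and polynomials, so they inherit continuity and definability.

A \emph{type} is a finite ordered tree whose leaves all have depth $n$ and are labeled by sign vectors in $\{-,0,+\}^p$, and in which each inner node has $2l+1$ children for some $l\geq1$.
Odd-numbered children are \emph{bands}, and even-numbered children are \emph{graphs}.
The dimension of a node is the number of bands on the path to it.

Assign to each inner node $C$ of dimension $d$ continuous functions $\xi_1<\dots<\xi_l$ on $\R^d$.
They determine parametrizations $P_C$ of cells by $\R^d$, starting with the point $\R^0$ at the root.
Fix semialgebraic homeomorphisms $\kappa:\R\to(0,1)$ and $\kappa':\R\to(0,\infty)$.
A child of $C$ is parametrized by appending one coordinate to $P_C(u)$.
For graphs this coordinate is $\xi_j(u)$.
For bands, with a new parameter $s$, it is
\[
\xi_1(u)-\kappa'(s),\qquad
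\xi_j(u)+\kappa(s)\big(\xi_{j+1}(u)-\xi_j(u)\big),\qquad\text{or}\qquad
\xi_l(u)+\kappa'(s).
\]
The assignment \emph{realizes} the type in $I$ if the $g_i(I,\cdot)$ have the prescribed signs throughout each leaf cell.
The children of $C$ partition each vertical line over the cell of $C$ into nonempty sets.
So the quantifiers of $\sigma$ can be evaluated on the tree, and a realized type determines the truth value of $\sigma$.

A realization is \emph{$N$-regular} if the following hold for all $r\geq1$, with $w=\exp_N(r)$, at all nodes, and for all $|u|,|u'|\leq r$:
\begin{enumerate}
\item $|\xi_j(u)|\leq w$ and $\xi_{j+1}(u)-\xi_j(u)\geq1/w$;
\item $|\xi_j(u)-\xi_j(u')|\leq1/r$ whenever $|u-u'|\leq1/w$;
\item $|g_i(I,P_C(u))|\geq1/w$ whenever the leaf $C$ prescribes a nonzero sign for $g_i$.
\end{enumerate}
Let $F_{\tau,N}$ be the set of interpretations in which the type $\tau$ has an $N$-regular realization, definable or not.

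This set is closed.
Let $I_j\to I$ with $I_j\in F_{\tau,N}$.
By 1, 2, and the Arzel\`a--Ascoli theorem, a subsequence of the realizations converges locally uniformly.
The parametrizations converge too.
Since the $g_i$ are jointly continuous, conditions 1--3 and the zero signs pass to the limit.
Conditions 1 and 3 then preserve the strict order of the $\xi_j$ and the nonzero signs.

Now suppose the $g_i(I,\cdot)$ are definable in an exponentially bounded o-minimal structure.
Take a cell decomposition compatible with their signs and with the coordinate hyperplanes, the latter ensuring $l\geq1$.
It gives a definable realization of some type $\tau$.
For each $r$, conditions 1--3 hold for all large $w$, by compactness and uniform continuity.
The infimum of the admissible $w\geq1$ is a nondecreasing definable function of $r$.
For some $N$, it is thus less than $\exp_N(r)$ for all $r\geq1$.
So $I\in F_{\tau,N}$.

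A generic $I$ avoids the nowhere dense boundaries of the countably many closed sets $F_{\tau,N}$.
It is therefore interior to $F_{\tau,N}$, on which $\sigma$ has constant truth value.
\end{proof}

\begin{theorem}[Stability]\label{thm:stable}
For generic $I$, every confined sentence for which $I$ is calm has constant truth value on a neighborhood of $I$ in $\Int$.
In particular, the truth value of each bounded sentence is locally constant on a dense open subset of $\Int$.
\end{theorem}
\begin{proof}
Apply Lemma~\ref{lem:stable} to the countably many sentences $\phi^\flat$, read at each level and evaluated in the zero state.
Theorem~\ref{thm:dichotomy} provides its hypothesis.
Lemma~\ref{lem:translate} identifies $\phi$ with $\phi^\flat$ near $I$.
\end{proof}

Such a neighborhood contains all interpretations that agree with $I$ to some finite precision in finitely many derivatives on a compact set.
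It includes resonant fields and fields whose flows are not o-minimal at all.

\subsection{A Converse to Uniform Substitution}

A \emph{polynomial instance} of $\phi$ results from a uniform substitution that replaces each function symbol by a polynomial in its arguments with rational coefficients.
Such a substitution has no free variables and never clashes.
By the uniform substitution lemma \cite{P15}, the instance is valid iff $\phi$ is valid in the corresponding polynomial interpretation.

\begin{corollary}[Generic converse to uniform substitution]\label{cor:converse}
Suppose that all polynomial instances of $\phi$ are valid.
\begin{enumerate}
\item If $\phi$ is a bounded sentence, then it holds on a dense open set of interpretations.
\item If $\phi$ is a confined sentence, then it holds in every generic interpretation that is calm for it.
\item Let $\phi$ be $A\to[\alpha]B$, where $A$, $B$, and the tests and evolution domain constraints of $\alpha$ are bounded formulas.
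The program $\alpha$ may contain repetitions and differential equations with no bounds on time or space.
Then $\phi$ is valid in every generic interpretation.
\end{enumerate}
\end{corollary}
\begin{proof}
Each neighborhood in Theorem~\ref{thm:stable} contains a polynomial interpretation, which proves 1 and 2.

For 3 and $M\geq1$, obtain $\alpha_M$ from $\alpha$ by replacing each $\beta^*$ by the $M$-fold sequential composition of ${?\mathit{true}}\cup\beta$, and each $x'=\theta\with\psi$ of dimension $n$ by
\[
t:=0;\quad x'=\theta,\ t'=1\with\big((x,t)\in(-M,M)^{n+1}\land\psi\big)
\]
for a fresh variable $t$.
Let $\phi_M$ say that $A\to[\alpha_M]B$ holds for all initial values in $[-M,M]$, using differential assignments to quantify differential symbols.
This is a bounded sentence.
Each run of $\alpha$ takes finitely many steps and stays within bounded time and space.
So $\phi$ is valid in an interpretation iff all $\phi_M$ hold in it.
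Now apply 1 to each $\phi_M$.
\end{proof}

Genericity cannot be dropped.
The bounded sentence
\[
\big(\forall x\in[-1,0]\ g(x)=0\big)\to g(1)=0
\]
has only valid polynomial instances, but fails for a bump function.
Nor does the converse extend to all formulas.
Every polynomial $g$ is eventually nonnegative or eventually nonpositive, whereas a generic $g$ takes both signs at arbitrarily large arguments.

\section{Conclusions}

Over bounded time and space, the flows of a generic smooth interpretation of \dL\ are o-minimal, and each bounded sentence about them has the truth value that it has for all sufficiently close polynomial approximations.
For uninterpreted vector fields on rational regions, tameness extends to unbounded time exactly in the calm case, and stability extends with it.
Safety laws with bounded conditions that hold for all polynomial systems consequently hold for generic smooth ones, even when their proofs rely on analyticity.

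Theorem~\ref{thm:operators} uses nothing specific to ordinary differential equations and applies to any countable family of continuous solution operators that preserve analyticity.
Two questions are left open.
One is whether the results hold for a measure-theoretic notion of almost every interpretation.
The other is what replaces the dichotomy for equations with parameters or with structured right-hand sides, where resonances and bifurcations cannot be perturbed away.

\end{document}
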